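\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof of the Projected Gradient Method for Uncertain Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An uncertain multiobjective optimization problem with finitely many scenarios can be treated by minimizing the worst case of each objective. Kumar, Mahato and Ghosh proposed a projected gradient method for this robust counterpart. Their convergence theorems state that accumulation points are Pareto critical and that, for convex problems, the iterates converge to a weak Pareto optimal solution. Both results are derived here from two elementary lemmas. The proof needs no multipliers, no continuity of the solution or value of the subproblem, no case distinction on the step lengths, and no quasi-Fej\'er convergence theorem. Gradients are only assumed to be continuous. Finally, an example shows that the convexity hypothesis must concern the scenario functions: convexity of their maxima alone does not give convergence.
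\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
A decision often has to serve several conflicting goals before the data that determine its outcome are known. If the possible data form a finite set $U=\{\xi_1,\ldots,\xi_p\}$, this leads to the uncertain multiobjective optimization problem
\begin{equation}\label{PU}
P(U)=\Big\{\min_{x\in D}h(x,\xi_i):\ \xi_i\in U\Big\},\qquad h=(h_1,\ldots,h_m):\R^n\times U\to\R^m .
\end{equation}
Kuroiwa and Lee \cite{KL} and Ehrgott et al.\ \cite{EIS} replace each objective by its largest value over $U$. The result is a deterministic, generally nonsmooth problem $OWC_{P(U)}$, called the objective-wise worst-case counterpart.

For smooth convex scalar problems, convergence of the whole sequence under an Armijo search was obtained by Burachik et al.\ \cite{BDIS} for steepest descent and by Iusem \cite{Iusem} for the projected gradient method. Gra\~na Drummond and Iusem \cite{DI} carried the latter method over to vector optimization, and Fukuda and Gra\~na Drummond \cite{FD} proved its full convergence with Armijo steps. Line search methods for nonsmooth scalar problems were analysed by Bello Cruz and Nghia \cite{BN}, Bonettini et al.\ \cite{BLPP} and Ochs et al.\ \cite{OFB}. Bello-Cruz et al.\ \cite{BMPS} proved full convergence of a multiobjective proximal gradient method. Their subproblem and line search differ from those considered here, but their proof is the shortest known to us for a comparable theorem.

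Kumar, Mahato and Ghosh \cite{KMG} introduced a projected gradient method for $OWC_{P(U)}$ in which every scenario function is linearized, as in Pshenichnyi's method for minimax problems (see \cite{Polak}). Their main result, \cite[Theorem 3.5]{KMG}, is convergence to a weak Pareto optimal solution in the convex case. It rests on \cite[Theorem 3.4]{KMG}, the criticality of accumulation points. Kumar and Dagar \cite{KD} recently used the same linearization in conjugate gradient methods for unconstrained problems.

This article gives a short, self-contained proof of these two theorems. It uses one inequality for the direction (Lemma \ref{ldir}) and one trial step that is accepted wherever, in a given bounded set, the predicted decrease is at least $\varepsilon$ (Lemma \ref{lstep}). The second fact forces the predicted decrease to zero along convergent subsequences. The first is then used twice: its limit is the optimality condition, and its value at each iterate makes a simple Lyapunov function nonincreasing.

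The ingredients are classical. Lemma \ref{ldir} is the three-point inequality for a proximal step \cite{CT}, which is also used in \cite{BMPS}. Deducing stationarity from locally uniform descent is the principle of Polak's algorithm models \cite{Polak}. Bounding the growth of a squared distance by the decrease of an objective is the idea behind the quasi-Fej\'er arguments of \cite{BDIS,Iusem,BN,BMPS}. Our contribution is to combine them so that the other steps of the earlier proofs become unnecessary; Remark \ref{rcompare} lists these steps.

One hypothesis needs comment. The statement of \cite[Theorem 3.5]{KMG} mentions only convexity of the worst-case objectives, whereas the derivation of the algorithm in \cite[Subsection 3.2]{KMG} takes each scenario function to be convex. We prove the theorem under the latter assumption, and in fact under the weaker condition \eqref{C} below. If only the worst-case objectives are convex, accumulation points are still weak Pareto optimal (Corollary \ref{cor}), but the convergence assertion is false (Example \ref{ex}). We are not aware of an earlier example of this kind.

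Section \ref{s2} fixes the notation and the solution concepts. In Section \ref{s3}, Subsections \ref{ssdir} and \ref{ssstep} contain the two lemmas, Subsection \ref{algo} recalls the algorithm, and Subsection \ref{ssconv} proves the two theorems. The example is given in Section \ref{s4}, and conclusions follow in Section \ref{s5}.

\section{Basic concepts in uncertain and deterministic multiobjective optimization}\label{s2}
Put $\Lambda=\{1,\ldots,m\}$ and $\bar\Lambda=\{1,\ldots,p\}$. The relations $\le$ and $<$ between vectors are meant in every component, and $\R^m_>=\{y\in\R^m:y>0\}$. Throughout, $D\subset\R^n$ is nonempty, closed and convex, $D-x=\{z-x:z\in D\}$, and every $h_j(\cdot,\xi_i)$ is continuously differentiable on $\R^n$. The robust counterpart of \eqref{PU} is
\begin{equation}\label{owc}
OWC_{P(U)}:\quad \min_{x\in D}H(x),\qquad H=(H_1,\ldots,H_m),\qquad H_j(x)=\max_{i\in\bar\Lambda}h_j(x,\xi_i).
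\end{equation}
Write $I_j(x)=\{i\in\bar\Lambda:h_j(x,\xi_i)=H_j(x)\}$ and $h_U(x)=\{h(x,\xi_i):i\in\bar\Lambda\}$.

\begin{dfn}[\cite{EIS,KMG}]
A point $x^*\in D$ is called
\begin{enumerate}[(i)]
\item \emph{weak Pareto optimal} for $OWC_{P(U)}$ if no $z\in D$ satisfies $H(z)<H(x^*)$;
\item \emph{Pareto critical} for $OWC_{P(U)}$ if no $v\in D-x^*$ satisfies $\nabla h_j(x^*,\xi_i)^Tv<0$ for all $j\in\Lambda$ and $i\in I_j(x^*)$;
\item \emph{robust weakly efficient} for $P(U)$ if no $z\in D$ satisfies $h_U(z)\subset h_U(x^*)-\R^m_>$.
\end{enumerate}
\end{dfn}

As observed in \cite{EIS}, (i) implies (iii). Indeed, the inclusion in (iii) gives $h(z,\xi_i)<H(x^*)$ for every $i$, hence $H(z)<H(x^*)$.

Convexity enters the main theorem only through the condition
\begin{equation}\label{C}
h_j(x,\xi_i)+\nabla h_j(x,\xi_i)^T(z-x)\le H_j(z)\qquad\text{for all }x,z\in D,\ i\in\bar\Lambda,\ j\in\Lambda .
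\end{equation}
It holds if all $h_j(\cdot,\xi_i)$ are convex on $D$, because the left side is then at most $h_j(z,\xi_i)$.

\section{Analysis of the projected gradient method for $OWC_{P(U)}$}\label{s3}
Fix $\beta>0$ and $\eta\in(0,1)$. The restriction $\beta\ge1$ made in \cite{KMG} is not needed.

\subsection{\textbf{The direction finding subproblem}}\label{ssdir}
For $x\in D$ and $t\in\R^n$, let
\[
H_j^*(x,t)=\max_{i\in\bar\Lambda}\{h_j(x,\xi_i)+\nabla h_j(x,\xi_i)^Tt\}-H_j(x),\qquad
\Theta_x(t)=\max_{j\in\Lambda}H_j^*(x,t).
\]
The function $\Theta_x(t)$ is continuous in $(x,t)$ and convex in $t$, and $H^*_j(x,0)=\Theta_x(0)=0$. The search direction and the predicted decrease are
\begin{equation}\label{sub}
t(x)=\operatorname*{argmin}_{t\in D-x}\Big(\beta\Theta_x(t)+\tfrac12\|t\|^2\Big),\qquad \delta(x)=-\Theta_x(t(x)).
\end{equation}
The minimizer exists and is unique, since a continuous strongly convex function is minimized over a nonempty closed convex set. By definition, $H_j^*(x,t(x))\le-\delta(x)$ for all $j$.

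\begin{lem}\label{ldir}
Let $x\in D$ and $t=t(x)$. Then
\begin{equation}\label{key}
\|t\|^2+\langle t,x-z\rangle\le\beta\delta(x)+\beta\Theta_x(z-x)\qquad\text{for all }z\in D.
\end{equation}
In particular, $\|t\|^2\le\beta\delta(x)$ and $\|t\|\le\beta\max_i\|\nabla h_1(x,\xi_i)\|$.
\end{lem}
\begin{proof}
Put $u=z-x$. For $s\in(0,1]$, compare $t$ with $t+s(u-t)\in D-x$ in \eqref{sub}. By convexity of $\Theta_x$,
\[
0\le s\beta\big(\Theta_x(u)-\Theta_x(t)\big)+s\langle t,u-t\rangle+\tfrac{s^2}{2}\|u-t\|^2 .
\]
Dividing by $s$ and letting $s\to0$ gives \eqref{key}. The choice $z=x$ gives $\|t\|^2\le\beta\delta(x)$. The last bound follows because $\delta(x)\le-\nabla h_1(x,\xi_i)^Tt\le\|\nabla h_1(x,\xi_i)\|\,\|t\|$ for $i\in I_1(x)$.
\end{proof}

\subsection{\textbf{The Armijo-type line search}}\label{ssstep}
The trial steps are the numbers $2^{-r}$, $r=1,2,\ldots$. A trial step $\alpha$ is \emph{accepted} at $x\in D$ if
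\begin{equation}\label{armijo}
H_j(x+\alpha t(x))\le H_j(x)+\alpha\eta H_j^*(x,t(x))\qquad\text{for all }j\in\Lambda .
\end{equation}

\begin{lem}\label{lstep}
Let $C\subset D$ be bounded and let $\varepsilon>0$. Then there is a trial step $a$ that is accepted at every $x\in C$ with $\delta(x)\ge\varepsilon$.
\end{lem}
\begin{proof}
By Lemma \ref{ldir}, $t=t(x)$ is bounded for $x\in C$. The gradients are uniformly continuous on bounded sets. Hence, by the mean value theorem, a sufficiently small trial step $a$ satisfies
\[
h_j(x+at,\xi_i)\le(1-a)h_j(x,\xi_i)+a\big(h_j(x,\xi_i)+\nabla h_j(x,\xi_i)^Tt\big)+a(1-\eta)\varepsilon
\]
for all $x\in C$ and all $i,j$. Taking the maximum over $i$ yields
\[
H_j(x+at)\le H_j(x)+aH_j^*(x,t)+a(1-\eta)\varepsilon .
\]
If $\delta(x)\ge\varepsilon$, then $\varepsilon\le-H_j^*(x,t)$, and \eqref{armijo} follows with $\alpha=a$.
\end{proof}

\subsection{\textbf{Algorithm (the projected gradient method of \cite{KMG})}}\label{algo}
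\begin{enumerate}[{Step} 1]
\item Take $x^0\in D$ and put $k=0$.
\item Compute $t^k=t(x^k)$ and $\delta_k=\delta(x^k)$ from \eqref{sub}.
\item Let $\alpha_k$ be the largest trial step accepted at $x^k$.
\item Put $x^{k+1}=x^k+\alpha_kt^k$, increase $k$ by one, and return to Step 2.
\end{enumerate}
The algorithm is well defined. If $\delta_k>0$, Lemma \ref{lstep} with $C=\{x^k\}$ supplies an accepted step. Otherwise $t^k=0$ by Lemma \ref{ldir}, and every step is accepted. The point $x^{k+1}$ lies between $x^k$ and $x^k+t^k$, and hence in $D$. By \eqref{armijo},
\begin{equation}\label{descent}
H_j(x^k)-H_j(x^{k+1})\ge\eta\alpha_k\delta_k\ge0\qquad\text{for all }j\in\Lambda,\ k\ge0 .
\end{equation}
As in the convergence analysis of \cite{KMG}, the infinite sequence is studied. The stopping test is discussed in Remark \ref{rstop}.

\subsection{\textbf{Convergence of Algorithm \ref{algo}}}\label{ssconv}
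The first theorem contains \cite[Theorem 3.4]{KMG}. It assumes no convexity of the objectives.

\begin{thm}\label{tacc}
Let $x^*$ be an accumulation point of a sequence $\{x^k\}$ generated by Algorithm \ref{algo}. Then $x^*\in D$, $H(x^*)\le H(x^k)$ for all $k$, and
\begin{equation}\label{stat}
\Theta_{x^*}(z-x^*)\ge0\qquad\text{for all }z\in D.
\end{equation}
In particular, $x^*$ is Pareto critical.
\end{thm}
\begin{proof}
Let $x^k\to x^*$ along an infinite index set $K$. Since $D$ is closed, $x^*\in D$. By \eqref{descent} and continuity, $H(x^k)$ decreases to $H(x^*)$.

Given $\varepsilon>0$, take $a$ from Lemma \ref{lstep} with $C=\{x^k:k\in K\}$. Each iteration $k\in K$ with $\delta_k\ge\varepsilon$ has $\alpha_k\ge a$, so it lowers $H_1$ by at least $\eta a\varepsilon$. The total decrease $H_1(x^0)-H_1(x^*)$ is finite, so there are only finitely many such $k$. Thus $\delta_k\to0$ along $K$, and $t^k\to0$ along $K$ by Lemma \ref{ldir}. Putting $x=x^k$ in \eqref{key} and passing to the limit along $K$ gives \eqref{stat}.

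Finally, suppose that $v\in D-x^*$ satisfies $\nabla h_j(x^*,\xi_i)^Tv<0$ for all $j$ and all $i\in I_j(x^*)$. The remaining indices have $h_j(x^*,\xi_i)<H_j(x^*)$. Hence $\Theta_{x^*}(sv)<0$ for small $s>0$, contrary to \eqref{stat}.
\end{proof}

\subsubsection{\textbf{Global convergence in the convex case}}
In \cite[Theorem 3.5]{KMG}, every componentwise nonincreasing sequence in $H(D)$ is assumed to have a lower bound in $H(D)$. By \eqref{descent}, this makes the set
\[
S=\{z\in D: H(z)\le H(x^k)\text{ for all }k\}
\]
nonempty, and only this consequence is needed.

\begin{thm}\label{tmain}
Suppose that all $h_j(\cdot,\xi_i)$ are convex on $D$, or more generally that \eqref{C} holds. Let $\{x^k\}$ be generated by Algorithm \ref{algo}, and suppose that $S\ne\emptyset$. Then $\{x^k\}$ converges to a weak Pareto optimal solution of $OWC_{P(U)}$, which is robust weakly efficient for $P(U)$.
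\end{thm}
\begin{proof}
Condition \eqref{C} gives
\begin{equation}\label{minor}
\Theta_x(z-x)\le\max_{j\in\Lambda}\big(H_j(z)-H_j(x)\big)\qquad\text{for all }x,z\in D.
\end{equation}
Let $z\in S$, so that $\Theta_{x^k}(z-x^k)\le0$ for all $k$. Using in turn $\alpha_k\le1$, \eqref{key} and \eqref{descent},
\[
\|x^{k+1}-z\|^2-\|x^k-z\|^2\le2\alpha_k\big(\|t^k\|^2+\langle t^k,x^k-z\rangle\big)\le2\beta\alpha_k\delta_k\le\frac{2\beta}{\eta}\big(H_1(x^k)-H_1(x^{k+1})\big).
\]
Therefore
\[
E_k(z)=\|x^k-z\|^2+\frac{2\beta}{\eta}\big(H_1(x^k)-H_1(z)\big)
\]
is nonincreasing in $k$, and $E_k(z)\ge\|x^k-z\|^2$. So $\{x^k\}$ is bounded and has an accumulation point $x^*$, which lies in $S$ by Theorem \ref{tacc}. The nonincreasing sequence $E_k(x^*)$ tends to zero along a subsequence. Hence it tends to zero, and $x^k\to x^*$.

By \eqref{stat} and \eqref{minor}, $\max_j(H_j(z)-H_j(x^*))\ge0$ for every $z\in D$. Thus $x^*$ is weak Pareto optimal, and it is robust weakly efficient by Section \ref{s2}.
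\end{proof}

This completes the proof of the main result. The condition $S\neq\emptyset$ is also necessary for convergence, since any limit lies in $S$. The next statement records what remains true when only $H$ is convex.

\begin{cor}\label{cor}
If every $H_j$ is convex on $D$, then every accumulation point $x^*$ of $\{x^k\}$ is weak Pareto optimal.
\end{cor}
\begin{proof}
Let $z\in D$, $j\in\Lambda$, $i\in I_j(x^*)$ and $s\in(0,1]$. Then
\[
h_j(x^*+s(z-x^*),\xi_i)-h_j(x^*,\xi_i)\le H_j(x^*+s(z-x^*))-H_j(x^*)\le s\big(H_j(z)-H_j(x^*)\big).
\]
Hence $\nabla h_j(x^*,\xi_i)^T(z-x^*)\le H_j(z)-H_j(x^*)$. Since $x^*$ is Pareto critical, $H(z)<H(x^*)$ is impossible.
\end{proof}

\begin{remark}\label{rstop}
The implementation in \cite{KMG} stops when the optimal value $\Omega(x^k)=-\beta\delta_k+\frac12\|t^k\|^2$ of \eqref{sub} is small in modulus. Lemma \ref{ldir} gives $|\Omega(x^k)|\le\beta\delta_k$. By the proof of Theorem \ref{tacc}, every positive tolerance is therefore reached whenever $\{x^k\}$ has an accumulation point.

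Rule \eqref{armijo} is the one written out in the algorithm of \cite{KMG}. In \cite[Subsection 3.2]{KMG}, $H_j^*$ carries an extra factor $\beta$. This replaces $\eta$ by $\beta\eta$, so that variant is covered when $\beta\eta<1$. When $\beta\eta\ge1$ it is not well defined in general: for $m=p=1$, $h(x,\xi_1)=x^2$ and $D=\R$, it accepts no step at any $x\ne0$.
\end{remark}

\begin{remark}\label{rcompare}
The table lists the steps of \cite{KMG}, and of the analogous analysis in \cite{BMPS}, that the present proof avoids.
\begin{center}\small
\begin{tabular}{p{5.4cm}p{2.3cm}p{2.5cm}p{3.9cm}}
\toprule
Step & In \cite{KMG} & In \cite{BMPS} & Replaced here by\\
\midrule
Multipliers and a projection formula & Subsection 3.1 & not used & inequality \eqref{key}\\
Continuity of $\Omega(\cdot)$ or $t(\cdot)$ & Theorem 3.2 & Lemma 3.1(iii) & the limit in \eqref{key}, $z$ fixed\\
Characterization of solutions by $\Omega$ and $t$ & Theorem 3.3 & Lemma 3.1(ii) & the same limit\\
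Cases on $\limsup\alpha_k$, and a subsequence along which one objective rejects the step & Theorem 3.4 & Theorem 4.4 & Lemma \ref{lstep}\\
Separate proof that backtracking ends & Subsection 3.2 & Theorem 3.2 & the same lemma\\
Summable errors and the quasi-Fej\'er theorem & Theorem 3.5 & Lemma 2.3, Theorem 4.4 & monotonicity of $E_k$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{An example on the convexity hypothesis}\label{s4}
This section is not used in the proofs above. It shows that, in Theorem \ref{tmain}, condition \eqref{C} cannot be replaced by convexity of $H$, even for one objective and $C^\infty$ data. The reason is that a scenario which is inactive at every iterate still enters $\Theta_x$ and can steer the method.

\begin{example}\label{ex}
Let $n=2$, $m=1$, $p=3$, $\beta=1$, $\eta\in(0,1)$ and $D=\{x\in\R^2:x_2\ge0\}$. For $k\ge0$, put
\[
b_k=\frac{2}{(k+2)(k+3)},\qquad d^k=\Big(\frac1{k+3},\,-b_k\Big),\qquad y^0=\Big(0,\frac32\Big),\qquad y^{k+1}=y^k+\frac12d^k .
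\]
Then $y^k_1$ increases strictly to $\infty$, and $y_2^k=1+1/(k+2)$. Also $b_k\le1/3$ and $\|d^k\|^2<b_k/2+b_k/3<b_k$. Hence the affine function
\[
\ell_k(x)=y_2^k-b_k+\|d^k\|^2-\langle d^k,x-y^k\rangle
\]
satisfies $0<\ell_k(y^k)<y_2^k$. Choose pairwise disjoint closed discs $B_k$, centred at $y^k$ and of radius at most one, on which $0<\ell_k(x)<x_2$. Choose $C^\infty$ functions $\chi_k:\R^2\to[0,1]$ supported in $B_k$ and equal to one near $y^k$. Define
\[
g(x)=x_2+\sum_{k\ge0}\chi_k(x)\big(\ell_k(x)-x_2\big),\qquad h(x,\xi_1)=x_2,\quad h(x,\xi_2)=g(x),\quad h(x,\xi_3)=-g(x).
\]
A bounded set meets only finitely many discs, so $g$ is $C^\infty$. Outside the discs $g(x)=x_2$, and inside them $0<g(x)\le x_2$. Consequently $H(x)=|x_2|$ on $\R^2$. This function is convex, and every sequence in $H(D)=[0,\infty)$ is bounded below by $0\in H(D)$. The weak Pareto optimal solutions are the points with $x_2=0$.

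We claim that Algorithm \ref{algo}, started at $y^0$, generates $\{y^k\}$. Since $g=\ell_k$ near $y^k$,
\[
\Theta_{y^k}(t)=\max\big\{y_2^k+t_2,\ \ell_k(y^k+t),\ -\ell_k(y^k+t)\big\}-y_2^k .
\]
Now $\ell_k(y^k+d^k)=y_2^k-b_k>0$, so $y^k+d^k\in D$ and $\Theta_{y^k}(d^k)=-b_k$. Keeping only the second term of the maximum gives, for every $t$,
\[
\Theta_{y^k}(t)+\tfrac12\|t\|^2\ge-b_k+\tfrac12\|d^k\|^2+\tfrac12\|t-d^k\|^2 ,
\]
with equality at $t=d^k$. Thus $t(y^k)=d^k$. The first trial step $1/2$ is accepted, because $H(y^{k+1})-H(y^k)=-b_k/2\le-\eta b_k/2$. This proves the claim.

The iterates therefore have no accumulation point, their distance from the solution set always exceeds one, and $H(y^k)\to1>0=\min_DH$.
\end{example}

In this example $\sum_i\nabla h(x,\xi_i)^T(x-y)=H(x)-H(y)$ for all $x,y\in D$. So the additional hypothesis on the sum of the gradients in \cite[Lemma 3.3]{KMG} is also satisfied on $D$, and it cannot take the place of \eqref{C}.

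\section{Conclusions}\label{s5}
The convergence theory of the projected gradient method for $OWC_{P(U)}$ follows from the optimality inequality of the subproblem and a locally uniform Armijo step. Without convexity, these give Pareto criticality of all accumulation points. With convex scenario functions, they give convergence of the whole sequence to a robust weakly efficient point exactly when $S\ne\emptyset$. Convexity of the worst-case objectives alone ensures that accumulation points are weak Pareto optimal, but not that any exist.

Infinite uncertainty sets are left for future work in \cite{KMG}. The proofs of the two lemmas, of \eqref{stat} and of Theorem \ref{tmain} apply unchanged if $U$ is compact and $h$ and $\nabla_xh$ are jointly continuous. Indeed, the maxima over $U$ are then attained and continuous, and the estimate in Lemma \ref{lstep} is uniform over $U$. The subproblem becomes semi-infinite in that case, and the effect of solving it inexactly is not studied here.

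\end{document}
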